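# The maximal rank of real and complex $n\times n\times n$ tensors up to a sublinear error

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A three-way array of data is commonly analysed by writing it as a sum of arrays of the form $u\otimes v\otimes w$. The least possible number of summands is the rank of the array. The largest rank in a given size is the number of components that a model must allow in order to fit all data exactly. For $\mathbb F=\mathbb R$ or $\mathbb C$, we write $\mathrm{max.rank}_{\mathbb F}(a,b,c)$ for the largest rank in $\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$.

For a general complex $n\times n\times n$ tensor the rank is known. By Strassen [8] and Lickteig [6], for $n\ne3$ it is
$$\Big\lceil \frac{n^3}{3n-2}\Big\rceil=\frac{n^2}{3}+\frac{2n}{9}+O(1).$$
Special tensors may need more summands. Atkinson and Stephens [3] and Atkinson and Lloyd [2] bounded the maximal rank by $n(n+1)/2$ over $\mathbb C$, and Sumi, Miyazaki and Sakata [9] obtained the same bound over $\mathbb R$. Blekherman and Teitler [4] showed in great generality that the maximal rank is at most twice the generic rank. Recently Buczyński and Michałek [5] proved that it is $n^2/3+O(n^{3/2})$ over both fields.

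The purpose of this paper is to show that the maximal rank exceeds the generic rank by less than any fixed positive multiple of $n$, once $n$ is large. More precisely, we prove
$$\mathrm{max.rank}_{\mathbb F}(n,n,n)=\frac{n^2}{3}+\frac{2n}{9}+O(n^{9/10})\qquad(\mathbb F=\mathbb R,\ \mathbb C).$$
See Theorem 4.4. We treat only cubic sizes, and we do not decide whether the error is bounded.

The proof in [5] perturbs a decomposition of the zero tensor at which the summation map has surjective differential. Such a decomposition into non-zero terms has length at least $n^3/(3n-2)+n-1$, as we show at the end of the paper. To go below this, the given tensor must itself supply some of the directions of perturbation.

In Section 2 we give a criterion which allows this. In Section 3 we apply it to one sparse tensor $S$ and bound the rank of all tensors near $S$ (Theorem 3.6). In Section 4 we show that any tensor either has many slices of low rank, or degenerates to $S$ after a change of rank $O(n^{9/10})$.

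## 2. Preliminaries

We begin by fixing terminology.

**Notation.**

1. $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $U=V=W=\mathbb F^n$. The integer $n$ is sufficiently large, and all implied constants are absolute.
2. A *term* is a triple $x=(u,v,w)$, which we write as $u\otimes v\otimes w$.
3. The subspaces $U\otimes v\otimes w$, $u\otimes V\otimes w$ and $u\otimes v\otimes W$ are called *rods* in direction $1$, $2$ and $3$. Their sum is the *tangent space* $\mathrm{Tan}(x)$. We use the same words in other sizes.
4. $G=GL(U)\times GL(V)\times GL(W)$. For a tensor $S$, we denote by $\mathfrak gS$ the space of all $(A\otimes1\otimes1+1\otimes B\otimes1+1\otimes1\otimes C)S$, where $A,B,C$ are $n\times n$ matrices.
5. *General* means outside the zero set of some non-zero polynomial.

**Definition 2.1.** A list of terms is *layered* if it can be divided into parts $L_0,\dots,L_m$ so that the sum of each $L_j$ lies in the span of the tangent spaces of the terms in $L_0,\dots,L_{j-1}$. In particular, the sum of $L_0$ is zero.

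The next lemma follows by looking at minors. It allows us to check finitely many spanning conditions at different values of the parameters, and we often use it without comment.

**Lemma 2.2.** *Let finitely many vectors in a space $E$ depend polynomially on a parameter in $\mathbb F^d$. Suppose that they span $E$ for one parameter, or that along a sequence of parameters suitable multiples of them converge to vectors spanning $E$. Then they span $E$ for general parameters.*

We use the following known bounds.

**Lemma 2.3.**

1. $\mathrm{max.rank}_{\mathbb F}(n,n,n)\ge n^3/(3n-2)$.
2. *If $n/2\le n'\le n$, then* $\mathrm{max.rank}_{\mathbb F}(n',n,n)\le \dfrac{n'n^2}{n'+2n}+O(n^{3/2})$.

*Proof.* The tensors of rank at most $r$ form a set of dimension at most $r(3n-2)$, which gives (1).

If $2\le a\le b$ and $b$ is even, then $r_0=b\lceil ab/(a+2b-2)\rceil$ suitable tangent spaces span $\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^b$ ([6]; see [5, Lemma A.1]). By [5, Proposition 3.2], this implies $\mathrm{max.rank}_{\mathbb F}(ha,hb,hb)\le r_0(h^2+h)$ for every $h\ge1$. For (2), take $h=\lceil\sqrt n\rceil$, $a=\lceil n'/h\rceil$ and the least even $b\ge n/h$. ∎

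Our criterion is the following. The case $S=0$ with a single layer is [5, Corollary 2.2].

**Lemma 2.4.** *Let $\Sigma$ be the span of the tangent spaces of a layered list of $r$ terms. If $S\in\Sigma$ and $\Sigma+\mathfrak gS=U\otimes V\otimes W$, then every tensor in some Euclidean neighbourhood of $S$ has rank at most $r$.*

*Proof.* Let $\Phi_i(\xi)$ be the sum of $L_i$ after its factors are displaced by $\xi$. Write $\Phi_i(\xi)=P_i+D_i\xi+Q_i(\xi)$, where $D_i$ is linear and $Q_i$ has only parts of degree $2$ and $3$. The image of $D_i$ is the span of the tangent spaces of $L_i$. Put $P_{m+1}=-S$. By assumption there are $\eta_{ij}$ such that
$$P_j=-\sum_{i<j}D_i\eta_{ij}\qquad(0\le j\le m+1).$$
For $\epsilon>0$ and variables $\zeta=(\zeta_0,\dots,\zeta_m)$, set
$$\delta_i=\epsilon^{1-3^{-i}},\qquad \xi_i=\frac1{\delta_i}\Big(\sum_{j>i}\delta_j\eta_{ij}+\delta_{m+1}\zeta_i\Big),\qquad F_\epsilon(\zeta)=\frac1{\delta_{m+1}}\sum_{i=0}^m\delta_i\Phi_i(\xi_i).$$
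Then $F_\epsilon(\zeta)$ has rank at most $r$, and
$$F_\epsilon(\zeta)=S+\sum_iD_i\zeta_i+\sum_i\frac{\delta_i}{\delta_{m+1}}Q_i(\xi_i).$$
As a polynomial in $\zeta$, the $i$-th summand of the last sum has coefficients bounded by a multiple, independent of $\epsilon$, of
$$\delta_{i+1}^2/(\delta_i\delta_{m+1})=\epsilon^{3^{-i-1}+3^{-m-1}}.$$
So as $\epsilon\to0$, the maps $(g,\zeta)\mapsto gF_\epsilon(\zeta)$, $g\in G$, converge locally uniformly with their derivatives to $g(S+\sum D_i\zeta_i)$. This map takes the value $S$ at $(1,0)$, and the image of its differential there is $\Sigma+\mathfrak gS$. By the inverse function theorem, the image of $(g,\zeta)\mapsto gF_\epsilon(\zeta)$ contains a neighbourhood of $S$ when $\epsilon$ is small. ∎

## 3. Rank near a sparse tensor

In this section we construct a layered list to which Lemma 2.4 applies. We first prepare two lemmas on rods. They use the technique of splitting into blocks due to Strassen [8] and Lickteig [6], developed further by Abo, Ottaviani and Peterson [1].

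**Lemma 3.1.** *The following hold in $\mathbb F^3\otimes\mathbb F^3\otimes\mathbb F^3$.*

1. *Three general rods in each direction span the whole space.*
2. *For general planes $P,P'\subset\mathbb F^3$, there are one tangent space and two rods in each direction whose sum is*
$$\Big\{\sum e_i\otimes e_j\otimes z_{ij}\ \Big|\ z_{23}\in P,\ z_{32}\in P'\Big\}.$$

*Proof.* In directions $1$ and $2$ take $\mathbb F^3\otimes e_j\otimes w_j$ and $e_i\otimes\mathbb F^3\otimes w'_i$ for $i,j=1,2,3$. Their sum is
$$R=\bigoplus_{i,j} e_i\otimes e_j\otimes P_{ij},\qquad P_{ij}=\langle w'_i,w_j\rangle.$$
Let $u_l\otimes v_l\otimes\mathbb F^3$ be the rods in direction $3$, and suppose that $\sum_l u_l\otimes v_l\otimes z_l\in R$.

(1) Take $w_j,w'_i$ general, so that $\dim R=18$. For $\{i,j,l\}=\{1,2,3\}$, take $u_l,v_l$ general in $\langle e_i,e_j\rangle$. The positions $(i,j)$ and $(j,i)$ show that $z_l$ lies on the line $P_{ij}\cap P_{ji}$. This line is contained in neither $P_{ii}$ nor $P_{jj}$. The three diagonal positions therefore give a linear system in three scalar unknowns, whose matrix has zero diagonal and general entries elsewhere. Hence all $z_l$ vanish, and the total dimension is $27$.

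(2) Take $w'_1=w_1$ and otherwise general vectors, so that $\dim R=17$. Put $u_1=v_1=e_1$, and $u_l=v_l=e_1+e_l$ for $l=2,3$. The three rods with index $1$ make up $\mathrm{Tan}(e_1\otimes e_1\otimes w_1)$. For $l=2,3$ we have $z_l\in P_{1l}\cap P_{l1}\cap P_{ll}=0$, and then $z_1\in\langle w_1\rangle$. So the sum has dimension $25$. It is contained in the stated space with $P=P_{23}$ and $P'=P_{32}$, and thus equals it. ∎

**Lemma 3.2.** *Let $s=3\sigma$, where $\sigma\ge6$ is a multiple of $3$. Each of the following families spans $\mathbb F^s\otimes\mathbb F^s\otimes\mathbb F^s$.*

1. *$3\sigma^2$ general rods in each direction.*
2. *$2\sigma^2$ general tangent spaces, $\sigma^2$ general rods in each direction, and $4s/9$ further general rods in direction $3$.*

*Proof.* Split each factor into three-dimensional summands indexed by $\mathbb Z/\sigma$. This splits the space into small cubes $(i,j,h)$, arranged in $\sigma^2$ rows in each direction. For (1), put three rods along each row and apply Lemma 3.1(1).

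For (2), mark the cubes with $i+j+h\in\{0,1\}$. Take one tangent space at a general term in each marked cube, and one general rod along each row. Their span is the direct sum of its intersections with the cubes. It contains every unmarked cube by Lemma 3.1(1). Each marked cube receives one tangent space and two rods in each direction.

A rod in direction $3$ splits according to $h$, so we may treat each $h$ separately. Divide the marked cubes with third index $h$ into $2\sigma/3=2s/9$ triples
$$(i+l\sigma/3,\ j-l\sigma/3,\ h),\qquad l=0,1,2.$$
Give each triple two of the further rods $x\otimes y\otimes\mathbb F^s$, with $x$ and $y$ supported on its first and second indices. A cube which takes its first and second indices from different members of the triple is unmarked. So these rods meet no other marked cube with third index $h$. For the same reason, no tangent space or rod chosen before passes through two members of the triple.

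We may therefore treat each triple separately, and put its members in the position of Lemma 3.1(2) with independent planes $P_l,P'_l$. For the first rod, let $x$ be the sum of the three copies of $e_2$ and $y$ the sum of the three copies of $e_3$. It maps isomorphically onto $\bigoplus_l\mathbb F^3/P_l$, because three general planes meet in $0$. For the second rod exchange $e_2$ and $e_3$. It maps onto $\bigoplus_l\mathbb F^3/P'_l$. ∎

Now we define the sparse tensor. Let $k$ be the least multiple of $3$ with $k\ge n^{1/10}$, and put
$$s=k^3+2k^2,\qquad \sigma=s/3,\qquad n=qs+t\quad\text{with}\quad 5s\le t<6s.$$
Then $qk^2=\Theta(n/k)$ and $qk^3=n-O(n/k)$.

Write $U=U_0\oplus U_1\oplus\dots\oplus U_q$, with $\dim U_0=t$ and $U_\alpha=\mathbb F^s$ for $\alpha\ge1$. Do the same for $V$ and $W$. We call
$$[\alpha,\beta,\gamma]=U_\alpha\otimes V_\beta\otimes W_\gamma$$
a *block*. Let $E_\ell$ be the sum of the blocks with at most $\ell$ distinct non-zero indices. Let $E_*\subset E_1$ be the sum of the blocks in which at least two indices are zero.

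Choose decompositions
$$U_0=U_0'\oplus\langle a_1,\dots,a_{t-s}\rangle,\quad V_0=V_0'\oplus\langle b_1,\dots,b_{t-s}\rangle,\quad W_0=W_0'\oplus\langle c_1,\dots,c_{t-s}\rangle,$$
in which $U'_0,V'_0,W'_0$ have dimension $s$. Set
$$S=\sum_{\alpha=1}^q\Big(\sum_{i\le k,\ j\le k^2}a_i\otimes\bar v_{\alpha j}\otimes\hat w_{\alpha ij}+\sum_{i\le k^2,\ j\le k}\hat u_{\alpha ij}\otimes b_i\otimes\bar w_{\alpha j}+\sum_{i\le k^3}\bar u_\alpha\otimes\hat v_{\alpha i}\otimes c_i\Big).$$
Here the barred and hatted vectors with index $\alpha$ are distinct basis vectors of $U_\alpha$, $V_\alpha$, $W_\alpha$. Thus $S\in E_1$. Each hatted vector occurs in only one summand, so $\mathfrak gS$ contains the rods
$$a_i\otimes\bar v_{\alpha j}\otimes W,\qquad U\otimes b_i\otimes\bar w_{\alpha j},\qquad \bar u_\alpha\otimes V\otimes c_i.\tag{$*$}$$
For each $\alpha$ there are $k^3$ of these in each direction.

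Next we define the list. Put $t_1=\lceil(t-s)/2\rceil$, $t_2=\lfloor(t-s)/2\rfloor$, and$$N_1=\frac{4s}9+\frac{2s}3t_1-k^3,\qquad N_2=\frac{2s}3t_2,\qquad N=\Big\lceil\frac{N_1+N_2}3\Big\rceil.$$
Then $t_1,t_2\ge2s$ and $N\le N_1\le2N$. Let $I$ consist of the first $2s/9$ of the pairs $(1,2),(3,4),\dots$. The list has four parts.

**(A)** Take $3t^2$ terms whose tangent spaces together contain $E_*$. In each block $[\alpha,\alpha,\alpha]$ with $\alpha\ge1$, take the $s$ terms $e_i\otimes e_i\otimes e_i$. Include the negatives of all these terms.

**(B)** In each such block take $e_i\otimes e_j\otimes(e_i+e_j)$ for all $i\ne j$ with $(j,i)\notin I$.

**(C)** For each $\alpha\ge1$ take $N$ terms of each of the three types
$$u\otimes(b+v)\otimes(c+w),\qquad(a+u)\otimes v\otimes(c+w),\qquad(a+u)\otimes(b+v)\otimes w.$$
Here $a,b,c$ lie in $U_0,V_0,W_0$ and $u,v,w$ lie in $U_\alpha,V_\alpha,W_\alpha$. For each $(i,j)\in I$, three of these terms are required to have the form
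$$e_i\otimes(b+e_i)\otimes(c+e_j),\qquad(a+e_j)\otimes e_j\otimes(c+e_i),\qquad(a+e_j)\otimes(b+e_i)\otimes e_i.$$
We call these *special*. All vectors not prescribed are parameters, independent from term to term.

**(D)** For $1\le\nu\le6\sigma^2$ take parameters $a^\nu\in U_0'$, $b^\nu\in V_0'$, $c^\nu\in W_0'$. As further parameters take polynomials $u^\nu_\alpha,v^\nu_\alpha,w^\nu_\alpha$ in one variable, of degree at most one, with coefficients in $U_\alpha,V_\alpha,W_\alpha$. For each $\nu$ and each pair $1\le\alpha<\beta\le q$, take the term
$$\big(a^\nu+u^\nu_\alpha(\beta)+u^\nu_\beta(\alpha)\big)\otimes\big(b^\nu+v^\nu_\alpha(\beta)+v^\nu_\beta(\alpha)\big)\otimes\big(c^\nu+w^\nu_\alpha(\beta)+w^\nu_\beta(\alpha)\big).$$

As in Pan's trilinear aggregation [7], the unwanted parts of the many terms (D) will be cancelled by a few other terms.

**Lemma 3.3.** *For all values of the parameters, the list becomes layered after adding $O(s^3)$ terms, and the span $\Sigma$ of its tangent spaces contains $E_1$.*

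*Proof.* Let (A) be layer $0$ and (B) layer $1$. This is allowed because each term of (B) lies in $\mathrm{Tan}(e_i\otimes e_i\otimes e_i)+\mathrm{Tan}(e_j\otimes e_j\otimes e_j)$. For each $\alpha$, the tangent spaces of these two layers span all rods given by two basis vectors with index $\alpha$, except possibly
$$U\otimes e_i\otimes e_j,\qquad e_j\otimes V\otimes e_i,\qquad e_j\otimes e_i\otimes W\qquad((i,j)\in I).$$

Expanding the special terms of the first two types shows that they lie in this span. We take them as layer $2$. By the second type and $E_*$, the span then contains $e_j\otimes V_0\otimes e_i$ for $(i,j)\in I$. So the special terms of the third type can be taken as layer $3$.

Let $\Sigma_3$ be the span of the tangent spaces so far. The special terms supply the exceptional rods up to parts with a zero index. More precisely, there are linear maps
$$\lambda_\alpha:V_\alpha\otimes W_\alpha\to(V_0\otimes W_\alpha)\oplus(V_\alpha\otimes W_0)$$
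such that $U\otimes(y+\lambda_\alpha y)\subset\Sigma_3$ for all $y$. The same holds in the other two directions. Taking the free factor with index $0$ and using $E_*$, we get the blocks $[0,\alpha,\alpha]$, $[\alpha,0,\alpha]$ and $[\alpha,\alpha,0]$. Taking it with index $\alpha$, we then get $[\alpha,\alpha,\alpha]$. Hence $E_1\subset\Sigma_3$.

Let layer $4$ consist of the remaining terms. Those from (C) lie in $E_1$. For fixed $\nu$, the sum of the terms (D) is, modulo $E_1$, the sum of
$$\sum_{\alpha\ne\beta}a^\nu\otimes v^\nu_\alpha(\beta)\otimes w^\nu_\beta(\alpha),\qquad\sum_{\alpha\ne\beta}u^\nu_\beta(\alpha)\otimes v^\nu_\alpha(\beta)\otimes w^\nu_\alpha(\beta)$$
and their four analogues under cyclic permutation of the factors. In sums of the second kind, replace the product $y$ of the two factors with index $\alpha$ by $-\lambda_\alpha y$, and expand in bases of $U_0,V_0,W_0$.

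Modulo $\Sigma_3$ we obtain $O(t)$ expressions. Up to the order of the factors, each has the form
$$z\otimes\sum_{\alpha\ne\beta}f_\alpha(\beta)\otimes h_\beta(\alpha),$$
where $z$ has index $0$, and $f_\alpha,h_\alpha$ are polynomials of degree at most $2$ whose coefficients $f_{\alpha i},h_{\alpha j}$ have index $\alpha$. The summands with $\alpha=\beta$ lie in $E_1$, so we may include them. The expression becomes
$$\sum_{i,j=0}^2z\otimes\Big(\sum_\alpha\alpha^jf_{\alpha i}\Big)\otimes\Big(\sum_\beta\beta^ih_{\beta j}\Big),$$
which has rank at most $9$.

Thus the sum of layer $4$ is congruent modulo $\Sigma_3$ to a sum of $O(\sigma^2t)=O(s^3)$ terms. Add these terms and their negatives to layer $0$. ∎

**Lemma 3.4.** *For general parameters, $\Sigma+\mathfrak gS$ contains $E_2$.*

*Proof.* Fix $\alpha\ne\beta$ in $\{1,\dots,q\}$ and work modulo $E_1$. The $6\sigma^2$ terms (D) for this pair have nine components each, and all these components can be prescribed independently.

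First we consider the blocks with no zero index. The quotient of
$$[\beta,\alpha,\alpha]\oplus[\alpha,\beta,\alpha]\oplus[\alpha,\alpha,\beta]$$
by the non-exceptional rods in the preceding proof has dimension $3s\cdot2s/9=6\sigma^2$.

Write a term (D) as $x\equiv x_0+x_\alpha+x_\beta$. Here $x_0$ is its part in the blocks with a zero index, $x_\alpha$ is its part in the three blocks above, and $x_\beta$ is the rest. Rescale all components of $x$ with index $0$, $\alpha$ or $\beta$, and differentiate. This shows that
$$x_0,\qquad x_0+2x_\alpha+x_\beta,\qquad x_0+x_\alpha+2x_\beta$$
lie in $\mathrm{Tan}(x)+E_1$. Hence $x_\alpha\in\Sigma$. The possible values of $x_\alpha$ include all rank one tensors in each of the three blocks, so $6\sigma^2$ general values span the quotient. Exchanging $\alpha$ and $\beta$, we get all six blocks with no zero index. From now on we work modulo these as well.

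There remain the six permutations of $[0,\alpha,\beta]$, which we call *cells*. We specialize the parameters so that all the subspaces we use lie in single cells.

Assign each term (D) to a cell $\pi$, with $\sigma^2$ terms for each cell. Set to zero the three components of the term whose product lies in $\pi$. Now replace one factor of the term by an arbitrary vector with index $0$, $\alpha$ or $\beta$. Each of these nine replacements gives a rod in a single cell:

- Six of the rods form a tangent space in each of the two cells obtained from $\pi$ by a cyclic shift.
- Each of the three cells obtained from $\pi$ by a transposition receives one rod, in the direction where its index agrees with that of $\pi$.

Altogether each cell receives $2\sigma^2$ tangent spaces and $\sigma^2$ rods in each direction, all from distinct terms.

Call $[0,\alpha,\beta]$, $[\beta,0,\alpha]$ and $[\alpha,\beta,0]$ *positive* for $\alpha$, and the other cells *negative* for $\alpha$. The negative cells for $\alpha$ are the positive cells for $\beta$. The rods $(*)$ with index $\alpha$ give $k^3$ rods in each positive cell.

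A term (C) of the first type with index $\alpha$ gives the subspaces
$$u\otimes V_\beta\otimes c,\qquad u\otimes b\otimes W_\beta,\qquad U_\beta\otimes(b\otimes w+v\otimes c).$$
The first lies in a positive cell and the second in a negative cell. Multiply $c$ or $b$ by $\epsilon$ and let $\epsilon\to0$. The first two subspaces are unchanged, and the third tends to a rod in a positive or a negative cell, as we choose. The other types are symmetric.

Make the positive choice for $N_1-N$ terms of each type. Then each positive cell receives $N_1$ rods, and each negative cell receives $3N-N_1\ge N_2$ rods. Do the same for the terms with index $\beta$.

By Lemma 2.2 we may now treat the cells separately. Consider $[0,\alpha,\beta]$; the argument for the others is the same. Apart from (D), it contains

- $k^3$ rods $a_i\otimes v\otimes W_\beta$ from $(*)$;
- $N_1$ rods $a\otimes v\otimes W_\beta$ from (C);
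- at least $N_2$ rods $a\otimes V_\alpha\otimes w$ from (C).

The rods from $(*)$ involve at most $k^3$ of the $a_i$, each with at most $k^2$ linearly independent vectors $v$. In the rods from (C), the vectors $a\in U_0$ are independent parameters. So are the vectors $v$ and $w$, except for at most $4s/9$ rods of each kind which come from special terms.

The cell is the direct sum of $U_0'\otimes V_\alpha\otimes W_\beta$ and the $t_1+t_2$ slices $a_i\otimes V_\alpha\otimes W_\beta$. Put $4s/9$ non-special rods in direction $3$ into the first summand. With the contribution of (D) they span it, by Lemma 3.2(2).

Distribute the remaining rods as follows.

- Give $2s/3$ rods in direction $3$, counting those from $(*)$, to each of $t_1$ slices, including all slices used by $(*)$.
- Give $2s/3$ rods in direction $2$ to each of the other $t_2$ slices.

This is possible by the definitions of $N_1$ and $N_2$. Since $t_1,t_2\ge2s$, the special rods can be put in distinct slices not used by $(*)$. For general choices of the other vectors, the rods in each slice then span a subspace of codimension $s^2/3=3\sigma^2$.

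Finally, the rods of (D) in direction $1$ give $3\sigma^2$ general rank one matrices in every slice. These span the quotient. ∎

**Lemma 3.5.** *For general parameters, $\Sigma+E_2=U\otimes V\otimes W$.*

*Proof.* Fix distinct $\alpha,\beta,\gamma\ge1$. A polynomial of degree at most one can take any two values at two points. So the components with non-zero index of the terms (D) for the three pairs in $\{\alpha,\beta,\gamma\}$ can be prescribed independently.

For the pair $\{\alpha,\beta\}$, specialize half of the terms to the form $u_\alpha\otimes v_\beta\otimes(w_\alpha+w_\beta)$, and the other half to this form with $\alpha$ and $\beta$ exchanged. Modulo $E_2$, the tangent space of the first form contains
$$U_\gamma\otimes v_\beta\otimes w_\alpha,\qquad u_\alpha\otimes V_\gamma\otimes w_\beta,\qquad u_\alpha\otimes v_\beta\otimes W_\gamma.$$
Do the same for the other two pairs. Each permutation of $[\alpha,\beta,\gamma]$ then receives $3\sigma^2$ rods in each direction, all from distinct terms. They span it by Lemma 3.2(1). ∎

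We arrive at the main result of this section.

**Theorem 3.6.** *Every tensor in some neighbourhood of $S$ has rank at most $n^2/3+2n/9+O(n^{9/10})$.*

*Proof.* By Lemmas 3.3–3.5 and $S\in E_1$, Lemma 2.4 applies to the list with general parameters. It remains to count the terms. For each $\alpha$, the number of terms in (A), (B) and (C) is
$$2s+\Big(s^2-s-\frac{2s}9\Big)+3N\le\frac{s^2}3+\frac{2st}3+\frac{2s}9+2k^2+2.$$
Part (D) has $q(q-1)s^2/3$ terms, and there are $O(s^3)$ others. The total is at most
$$\frac{(qs)^2+2qst}3+\frac{2qs}9+O(qk^2+s^3)\le\frac{n^2}3+\frac{2n}9+O(n/k+k^9).$$
Both $n/k$ and $k^9$ are $O(n^{9/10})$. ∎

## 4. $\mathrm{max.rank}(n,n,n)$

In this section we reduce the general case to Theorem 3.6. We keep the integers $k$ and $q$.

We regard a tensor $T$ as a trilinear form on $X\times Y\times Z$. The *slice* of $x\in X$ is the bilinear form $T(x,\cdot,\cdot)$. For subspaces $X',Y'$, we write $T(X',Y',\cdot)$ for the span of the linear forms $T(x,y,\cdot)$ with $x\in X'$ and $y\in Y'$. We use the same notation in the other directions.

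Put $m=\lceil n^{2/3}\rceil$ and $n'=n-m$. Call a form on three spaces of dimension $n'$ *thick* if, in all three directions, the slice of every non-zero complex vector has rank at least $n/20$.

In the next two lemmas, conditions on all vectors or subspaces refer to the complexifications, and dimensions of varieties are complex. The general choices can be made over $\mathbb F$, since real points are Zariski dense.

**Lemma 4.1.** *Let $T$ be thick. The following hold, also with the three factors permuted.*

1. *Let $Z'$ be general of dimension $h\le k^3$. Then every subspace $Y'$ of dimension $d\le100$ satisfies $\dim T(\cdot,Y',Z')\ge d(h-4000)$.*
2. *Let $Z'$ be any subspace with $\dim T(\cdot,y,Z')\ge\rho$ for all $y\ne0$. Then a general $X'$ of dimension $l$ satisfies $\dim T(X',\cdot,Z')\ge\min(n',l\rho)$.*

*Proof.* (1) Fix $Y'$ and consider tuples $(z_1,\dots,z_h)$. Call $i$ bad if
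$$T(\cdot,y,z_i)\in T(\cdot,Y',\langle z_1,\dots,z_{i-1}\rangle)$$
for some non-zero $y\in Y'$. Given the earlier vectors, this confines $z_i$ to a set of codimension at least $n/20-100h-100\ge n/40$. So the tuples with more than $4000$ bad indices have codimension greater than $100n$.

The subspaces $Y'$ form a variety of dimension less than $100n$. Hence a general tuple has at most $4000$ bad indices for every $Y'$. Each index which is not bad increases the dimension of the span by $d$.

(2) Fix a subspace $Y'$ of dimension $\min(n',l\rho)$. For each non-zero $y\in Y'$, the equations $T(x_i,y,Z')=0$ impose at least $l\rho$ linear conditions on $(x_1,\dots,x_l)$. This exceeds the dimension of the projective space of $Y'$. So for general $X'$, no non-zero $y\in Y'$ is annihilated by $T(X',\cdot,Z')$. ∎

**Lemma 4.2.** *Let $T$ be thick. There are subspaces $X_0\oplus X_1\subset X$, $Y_0\oplus Y_1\subset Y$ and $Z_0\oplus Z_1\subset Z$ with*
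$$\dim X_0=k,\quad\dim Y_0=k^2,\quad\dim Z_0=k^3,\qquad\dim X_1=q,\quad\dim Y_1=qk^2,\quad\dim Z_1=qk,$$
*such that $T(X_1,Y_1,Z_0)=0$ and each of*
$$T(X_0,Y_1,\cdot),\qquad T(\cdot,Y_0,Z_1),\qquad T(X_1,\cdot,Z_0)$$
*has dimension at least $n-O(n/k)$.*

*Proof.* Choose $Z_0$ general, and then $X_1$ general. By Lemma 4.1,
$$\dim T(X_1,\cdot,Z_0)\ge\min\big(n',\,q(k^3-4000)\big)=n-O(n/k).$$

Consider the pairs $(z,Y')$ with $z\ne0$, $\dim Y'=100$ and $T(\cdot,Y',z)=0$. The kernel of each slice has dimension at most $19n/20$, so these pairs form a set of dimension at most $n+95n$. For each pair, Lemma 4.1(1) shows that $T(X_1,Y',Z_0)=0$ imposes at least
$$100q(k^3-4000)>96n$$
linear conditions on a basis of $X_1$. So for general $X_1$, the space
$$F=\{y\mid T(X_1,y,Z_0)=0\}$$
meets the kernel of the slice of every $z\ne0$ in dimension less than $100$.

We have $\dim F\ge n'-qk^3\ge2qk^2-m\ge qk^2$. Take any $Y_1\subset F$ of dimension $qk^2$ defined over $\mathbb F$. Then $\dim T(\cdot,Y_1,z)\ge qk^2-100$ for all $z\ne0$. By Lemma 4.1(2), a general $X_0$ satisfies
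$$\dim T(X_0,Y_1,\cdot)\ge\min(n',\,qk^3-100k)=n-O(n/k).$$

Finally choose $Y_0$ general, and then $Z_1$ general. Lemma 4.1 gives
$$\dim T(\cdot,Y_0,Z_1)\ge\min\big(n',\,qk(k^2-4000)\big)=n-O(n/k).$$
In each factor the subspace chosen second is general, so the three sums are direct. ∎

**Lemma 4.3.** *Suppose that an $n\times n\times n$ tensor $T$ has a thick restriction. Then there is a tensor $C$ of rank $O(n^{9/10})$ such that $S$ lies in the Euclidean closure of $G(T-C)$.*

*Proof.* Apply Lemma 4.2 to the restriction. Choose complements $X_2,Y_2,Z_2$ in the full spaces, and bases adapted to these decompositions. Let $T_{ijh}$ be the part of $T$ on $X_i\times Y_j\times Z_h$. A *fibre* is the vector of entries obtained by fixing two basis vectors. Changing one fibre changes the tensor by rank at most one.

Set to zero all fibres indexed by
$$X_0\times Y_0,\quad X_0\times Z_0,\quad Y_0\times Z_0,\quad X_0\times Z_1,\quad X_1\times Y_0.$$
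There are $O(k^5+qk^2)=O(n/k)$ of them. Since $T_{110}=0$, the only remaining parts with a zero index are
$$T_{012},\ T_{201},\ T_{120}\qquad\text{and}\qquad T_{022},\ T_{202},\ T_{220},\ T_{210}.$$

The part $T_{012}$ consists of $qk^3$ fibres in $Z_2^*$. By Lemma 4.2 and $\dim(Z_0\oplus Z_1)=O(n/k)$, they span a space of dimension $qk^3-O(n/k)$. As $\dim Z_2\ge qk^3$, we can make them linearly independent by changing $O(n/k)$ of them. Do the same for $T_{201}$ and $T_{120}$, and call the resulting tensor $T-C$.

The sum of these three parts now lies in $GS$. The dual bases with index $0$ correspond to $a_i,b_i,c_i$, those with index $1$ to the barred vectors, and the fibres to the hatted vectors.

Multiply the coordinates by powers of $\epsilon$ with the following exponents.

| index | $0$ | $1$ | $2$ |
|---|---|---|---|
| $X$ | $-11$ | $4$ | $6$ |
| $Y$ | $-10$ | $5$ | $6$ |
| $Z$ | $-10$ | $4$ | $6$ |

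The parts $012$, $201$ and $120$ have total exponent zero. Every other remaining part has positive exponent. Letting $\epsilon\to0$ proves the lemma. ∎

We can now prove the main theorem.

**Theorem 4.4.** *There is an absolute constant $c$ such that, for $\mathbb F=\mathbb R,\mathbb C$ and all $n\ge1$,*
$$\frac{n^3}{3n-2}\le\mathrm{max.rank}_{\mathbb F}(n,n,n)\le\frac{n^3}{3n-2}+c\,n^{9/10}.$$

*Proof.* The lower bound is Lemma 2.3(1). For the upper bound we may assume that $n$ is large. Let $T$ be an $n\times n\times n$ tensor. In each direction, consider the span of the complex vectors whose slices have rank less than $n/18$.

First assume that one of these spans has dimension at least $m$. Taking real and imaginary parts if $\mathbb F=\mathbb R$, we find $m$ linearly independent vectors over $\mathbb F$ whose slices have rank less than $n/9$. Extend them to a basis and decompose these $m$ slices separately. By Lemma 2.3(2),
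$$\mathrm{rank}_{\mathbb F}T\le\frac{mn}9+\frac{(n-m)n^2}{3n-m}+O(n^{3/2})\le\frac{n^2}3-\frac{mn}9+O(n^{3/2})<\frac{n^2}3.$$

Next assume that all three spans have dimension less than $m$. Choose subspaces of dimension $n'$, defined over $\mathbb F$, whose complexifications meet them trivially. In the restriction of $T$ to these subspaces, the slice of every non-zero complex vector has rank at least $n/18-2m\ge n/20$. So the restriction is thick.

Take $C$ as in Lemma 4.3. The orbit of $T-C$ meets the neighbourhood in Theorem 3.6. Hence
$$\mathrm{rank}_{\mathbb F}T\le\mathrm{rank}_{\mathbb F}(T-C)+\mathrm{rank}_{\mathbb F}C\le\frac{n^2}3+\frac{2n}9+O(n^{9/10}).$$
Since $n^3/(3n-2)=n^2/3+2n/9+O(1)$, the theorem follows. ∎

We record two immediate consequences.

**Proposition 4.5.** *For $n\times n\times n$ tensors the following hold.*

1. *The real and the complex maximal ranks differ by $O(n^{9/10})$.*
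2. *Over either field, the maximal rank exceeds the complex generic rank by $O(n^{9/10})$.*

We close by showing that a decomposition of zero alone cannot give Theorem 4.4. Suppose that $r$ non-zero terms $u_i\otimes v_i\otimes w_i$ have sum zero and that their tangent spaces span $U\otimes V\otimes W$. If the $u_i$ do not span $U$, then the $v_i\otimes w_i$ must span $V\otimes W$, so $r\ge n^2$. The same holds for the other factors.

Otherwise, the kernel of the differential of the summation map contains the $3n^2$-dimensional space of displacements $(Au_i,Bv_i,Cw_i)$. It also contains the $2r$-dimensional space of rescalings which preserve each term. On the intersection of these spaces, $A,B,C$ are diagonal in fixed bases chosen among the factors, so the intersection has dimension at most $3n$. Therefore $3nr-n^3\ge3n^2+2r-3n$. In both cases,
$$r\ge\frac{n^3}{3n-2}+n-1.$$

## References

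1. H. Abo, G. Ottaviani and C. Peterson, Induction for secant varieties of Segre varieties, *Trans. Amer. Math. Soc.* 361 (2009), 767–792.
2. M. D. Atkinson and S. Lloyd, Bounds on the ranks of some 3-tensors, *Linear Algebra Appl.* 31 (1980), 19–31.
3. M. D. Atkinson and N. M. Stephens, On the maximal multiplicative complexity of a family of bilinear forms, *Linear Algebra Appl.* 27 (1979), 1–8.
4. G. Blekherman and Z. Teitler, On maximum, typical and generic ranks, *Math. Ann.* 362 (2015), 1021–1031.
5. J. Buczyński and M. Michałek, The asymptotics of maximal rank of three-way tensors, arXiv:2611.34052 (2026).
6. T. Lickteig, Typical tensorial rank, *Linear Algebra Appl.* 69 (1985), 95–120.
7. V. Ya. Pan, Strassen's algorithm is not optimal, *Proc. 19th Annual Symposium on Foundations of Computer Science* (1978), 166–176.
8. V. Strassen, Rank and optimal computation of generic tensors, *Linear Algebra Appl.* 52/53 (1983), 645–685.
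9. T. Sumi, M. Miyazaki and T. Sakata, About the maximal rank of 3-tensors over the real and the complex number field, *Ann. Inst. Statist. Math.* 62 (2010), 807–822.
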